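# How Much Must a Copycat Remember?

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a repeated symmetric zero-sum game with $n$ actions, a player who sees her opponent's moves but never a payoff can hold her average loss to $\epsilon$ within $n^2/\epsilon^2$ rounds. The COPYCAT strategy of Feldman, Kalai and Tennenholtz does this by keeping a tally for every pair of actions. We ask what happens when there is no room for the tallies. For any memory size between $n^{1+\delta}$ and $n^{2-\delta}$ bits, the number of rounds needed against a worst-case sequence of moves is $n^{\Theta(1/\sqrt{\epsilon})}$.

The answer has two parts: (a) an opponent who defeats every forgetful player without reacting to her, which shows that polynomial convergence requires $n^2/\mathrm{polylog}(n)$ bits; and (b) a new copycat with nearly linear memory whose loss matches this bound up to a constant factor.

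**Keywords:** symmetric games; unobserved payoffs; imitation; time-space tradeoffs

## 1 Introduction

A firm entering an unfamiliar market can follow an established rival without understanding why the rival's choices work. But it must keep records. Noting which products the rival has offered is cheap. Noting how often each of the rival's products has met each of its own is expensive, and one may wonder whether it is needed.

Feldman, Kalai and Tennenholtz [8] showed that in a symmetric game, watching the opponent is enough to nearly match his payoff. Their COPYCAT strategy stores, for each pair of actions, the difference between the numbers of plays of $(i,j)$ and of $(j,i)$. It then plays optimally in a pretend game with these differences as payoffs. With $n$ actions and payoffs in $[-1,1]$, its average loss over $T$ rounds is at most $n/\sqrt{2T}$, and it uses $O(n^2\log T)$ bits. Ablin and Cohen [1] extend the result to Markov games and give a matching lower bound on the rate. They too store a number for each pair. Blum and Dutz [5] study how to beat biased opponents with the same feedback.

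It is not obvious that so much memory should be necessary. A player who observes her payoffs needs only one number per action [2]. With full feedback, polylogarithmic memory gives regret $\tilde O(\sqrt{nT})$ against any fixed sequence [17]. Quadratic memory barriers are known for parity learning [19] and convex optimization [13, 14], and memory has been studied in mirror games [10]. To our knowledge it has not been studied for copycats.

The best bound with subquadratic memory that we can extract from the literature comes from forecasting. A player who samples her move from an $\epsilon$-calibrated forecast of the opponent's move loses at most $\epsilon$, because every mixed strategy ties with itself. The multiscale forecasters of Peng [16] and Fishelson *et al.* [9] keep only running averages, and reach this accuracy in $n^{\tilde O(1/\epsilon^2)}$ rounds. We show that against fixed sequences the right exponent is $1/\sqrt\epsilon$.

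### 1.1 How To Be a *Forgetful* Copycat

One economy is to balance actions instead of pairs, by playing each action as often as the opponent does. This is not enough. In Rock, Paper, Scissors, a player who trails a cycling opponent by one step has the right frequencies and loses every round.

A better economy is to keep tallies only for pairs in which at least one action is *familiar*, meaning that the opponent has used it often. If a fraction $h$ of each player's moves are unfamiliar, one may hope that only a fraction $h^2$ of the rounds go unrecorded. The opponent can make $h$ close to 1 on any given time scale. But novelty uses up entropy, so among $K$ well-separated time scales some should have $h=O(1/K)$. There are about $\log T/\log n$ such scales, which suggests a loss of $(\log n/\log T)^2$. We prove that this loss is achievable and unavoidable.

### 1.2 The Price of Forgetting

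Player 1 receives $A(i,j)=-A(j,i)\in[-1,1]$ when she plays $i$ and player 2 plays $j$. We write $A(i,y)=\sum_j A(i,j)y(j)$. She knows $n$ and $T$, but not $A$.

An *$S$-bit strategy* carries a string $M_t\in\{0,1\}^S$ into round $t$, with $M_1$ fixed. Her action $i_t$ is a function of $(t,M_t,\omega)$, and $M_{t+1}$ is a function of $(t,M_t,j_t,\omega)$, where $\omega$ is a private read-only random tape. The clock, the tape and computation within a round are free. Let
$$L(n,T,S)=\inf_{S\text{-bit strategies}}\ \max_{A,\ j_1,\dots,j_T}\ \mathbf E\Big[-\frac1T\sum_{t=1}^T A(i_t,j_t)\Big].$$

**Theorem 1.1.** *There is an absolute constant $c$ with the following property. Fix $0<\delta\le 1/2$. For all sufficiently large $n$, all $n^{1+\delta}\le S\le n^{2-\delta}$, and all $n\le T\le \exp(n^{\delta/21})$,*
$$\frac{\delta^2}{2000}\Big(\frac{\log n}{\log T}\Big)^2\ \le\ L(n,T,S)\ \le\ \frac{c}{\delta^2}\Big(\frac{\log n}{\log T}\Big)^2 .$$

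Thus $n^{1.99}$ bits are better than $n^{1.01}$ bits by at most a constant factor in the loss. Once the full table fits, the number of rounds drops from $n^{\Theta(1/\sqrt\epsilon)}$ to $O(n^2/\epsilon^2)$.

The opponent in the definition of $L$ knows the game and her strategy, but does not react to her realized moves. The lower bound therefore also holds against opponents who do react. We do not claim the upper bound against them. There, our lower bound and [9, 16] place the number of rounds between $n^{\Omega(1/\sqrt\epsilon)}$ and $n^{\tilde O(1/\epsilon^2)}$.

Section 2 proves the upper bound and Section 3 the lower bound. We then give extensions and a consequence for learning equilibria.

## 2 The DELEGATE Strategy

The strategy divides time into blocks. In each block it either plays one action throughout, or *passes* the block to a copy of itself that works on a finer scale. A pretend game makes the choice.

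The pretend game and its quadratic potential follow [8], and are an instance of Blackwell's method [4] in its response-based form [3]. Charging time scales to entropy appears in [7, 9, 16]. The new ingredients are the partial table and the option to pass, which together produce the square.

Fix an integer $3\le\Lambda\le n^{1/5}$. With $H$ denoting entropy in nats, put
$$N=n^3,\qquad C=1+\frac{\ln n}{\ln\Lambda},\qquad \Phi(y)=1+\frac{H(y)}{\ln \Lambda}\in[1,C],\qquad \alpha_d=\Big(1+\frac{d}{3\sqrt C}\Big)^{-2}.$$

We compress distributions by correlated sampling [11, 12]. A *sampler* is an infinite sequence of independent uniform points $(i,u)\in[n]\times(0,1]$, read from the tape. Given $y\in\Delta([n])$, it accepts the first point with $u\le y(i)$ and outputs $i$. The output has law $y$.

Given a set $W$ of familiar actions, let $h(y)=\sum_{j\notin W}y(j)$. A *move* is an element of $[n]\cup\{\text{pass}\}$. Let $D(i,y)$ be the matrix $e_iy^\top-ye_i^\top$, with every entry that has both indices outside $W$ replaced by zero. Let $D(\text{pass},y)=0$. At depth $d\geq1$, for $\phi\in[1,C]$, define
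$$\begin{aligned}
g(i,y,\phi)&=\mathbf 1[i\notin W]\,h(y)-\alpha_d\big(\phi+h(y)\big),\\
g(\text{pass},y,\phi)&=\alpha_{d-1}\,\phi-\alpha_d\big(\phi+h(y)\big).
\end{aligned}$$
The first term estimates the loss that the table will miss, and the second is the allowance for that loss.

> **DELEGATE$(d)$ strategy**, for $N^d$ rounds
>
> - If $d=0$, play any action.
> - Otherwise, take $\Lambda^2$ fresh samplers. Set $P=0\in\mathbb R^{n\times n}$, $G=0$ and $W=\emptyset$. Split the rounds into $N$ equal blocks. In block $t=1,\dots,N$:
>   - Draw a move $m_t$ from a distribution $x$ minimizing
>   $$\max_{y\in\Delta([n]),\ \phi\in[1,C]}\ \mathbf E_{m\sim x}\big[\langle P,D(m,y)\rangle+G\,g(m,y,\phi)\big].\tag{1}$$
>   - If $m_t$ is an action, play it throughout the block. Otherwise run DELEGATE$(d-1)$ with fresh coins.
>   - Let $y_t$ be the opponent's empirical distribution in the block. Let $\tilde y_t$ be the empirical distribution of the samplers' outputs on $y_t$.
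>   - Add $D_t=D(m_t,\tilde y_t)$ to $P$. With $g_t=g(m_t,\tilde y_t,\Phi(y_t))$, replace $G$ by $\max(0,G+g_t)$, rounded down to a multiple of $1/n$.
>   - Add to $W$ every action $j$ with $\sum_{t'\le t}\tilde y_{t'}(j)\ge N/\Lambda^5$.

The expression in (1) is affine in $(y,\phi)$, so $x$ can be found by linear programming.

**Theorem 2.1.** *For every integer $3\le\Lambda\le n^{1/5}$ and every $T\ge n$, there is a strategy using $O(n\Lambda^5\log^2T)$ bits whose expected average loss, for every $A$ and every sequence $j_1,\dots,j_T$, is*
$$O\left(\Big(\frac{\log n}{\log\Lambda}\Big)^2\Big(\frac{\log n}{\log T}\Big)^2+\frac{\log T}{\Lambda}\right).$$

We use two lemmas about one call at depth $d\ge1$. The first says that the pretend game is safe.

**Lemma 2.2.** *The minimum of (1) over $x$ is at most $0$.*

*Proof.* By the minimax theorem it suffices to answer each fixed $(y,\phi)$. Write $h=h(y)$. Drawing $m$ from $y$ gives $\mathbf E D=0$ and $\mathbf Eg=h^2-\alpha_d(\phi+h)$. Passing gives $D=0$ and $g=h_0^2-\alpha_d(\phi+h)$, where $h_0=\sqrt{\alpha_{d-1}\phi}$. Since $G\ge0$, we need one of these two values to be nonpositive.

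Put $\beta=\alpha_{d-1}^{-1/2}\ge1$. Then
$$\frac1{\alpha_d}=\Big(\beta+\frac1{3\sqrt C}\Big)^2\le\beta^2+\frac{\beta}{\sqrt C},$$
so $\alpha_{d-1}\le\alpha_d\big(1+\sqrt{\alpha_{d-1}/C}\big)$. Multiplying by $\phi$ and using $\phi\le C$ gives $h_0^2\le\alpha_d(\phi+h_0)$.

Hence passing works when $h\ge h_0$. Drawing from $y$ works when $h\le h_0$, because the convex function $h^2-\alpha_d(\phi+h)$ is nonpositive at both $0$ and $h_0$. ∎

The second lemma charges unfamiliar moves to entropy. Let $\mu=\frac1N\sum_ty_t$. Let $h_t=h(\tilde y_t)$, computed with the set $W$ in force during block $t$.

**Lemma 2.3.** $\displaystyle \mathbf E\Big[\frac1N\sum_t\big(\Phi(y_t)+h_t\big)\Big]\le\Phi(\mu)+\frac3\Lambda.$

*Proof.* Call a point $(i,u)$ *low* if $u\le\Lambda\mu(i)$. Let $Z$ consist of the actions in the first $\Lambda^2$ low points of each sampler, so $|Z|\le\Lambda^4$. An action contributes at most $N/\Lambda^5+1\le 2N/\Lambda^5$ to $\sum_th_t$ before joining $W$. So the actions of $Z$ contribute at most $2N/\Lambda$.

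Now run one sampler on $y_t$. The accepted point fails to be low with probability $\sum_i(y_t(i)-\Lambda\mu(i))_+$. The sampler inspects $n$ points in expectation, and each point is low with probability at most $\Lambda/n$. By Wald's identity and Markov's inequality, it inspects more than $\Lambda^2$ low points with probability at most $1/\Lambda$. Therefore
$$\mathbf E\sum_{j\notin Z}\tilde y_t(j)\le\sum_i\big(y_t(i)-\Lambda\mu(i)\big)_++\frac1\Lambda\le\frac{\mathrm{KL}(y_t\|\mu)}{\ln\Lambda}+\frac1\Lambda .$$
The last step uses $z\ln z-z+1\ge(z-\Lambda)_+\ln\Lambda$. This holds because the left side is nonnegative and convex, with slope $\ln\Lambda$ at $z=\Lambda$.

Finally, $\frac1N\sum_t\mathrm{KL}(y_t\|\mu)=H(\mu)-\frac1N\sum_tH(y_t)$. ∎

*Proof of Theorem 2.1.* Let
$$\xi=\frac{3C}{\sqrt n}+\frac{3+\sqrt{2\ln(2n)}}{\Lambda}=O\Big(\frac{\log n}\Lambda\Big).$$
We show by induction that, against any sequence with empirical distribution $\mu$, the expected average loss of DELEGATE$(d)$ is at most
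$$\alpha_d\,\Phi(\mu)+d\,\xi.\tag{2}$$
For $d=0$ the bound equals 1. Let $d\ge1$.

Condition on this call's samplers and earlier moves. Then $\tilde y_t$ is fixed. We have $\|D_t\|_F^2\le2$ and $|g_t|\le C+1$, so by Lemma 2.2 the expected increase of $\|P\|_F^2+G^2$ in block $t$ is at most $2+(C+1)^2\le4C^2$. At the end of the call, then, $\mathbf E[\|P\|_F^2+G^2]\le4C^2N$.

Also $\sum_tD_t=P$, $\sum_tg_t\le G+N/n$ and $\|A\|_F\le n$. By Cauchy–Schwarz,
$$\mathbf E\Big[\frac1N\sum_t\Big(-\tfrac12\langle A,D_t\rangle+g_t\Big)\Big]\le\frac{n\sqrt{4C^2N}}{N}+\frac1n\le\frac{3C}{\sqrt n}.\tag{3}$$

Let $\eta_t=\max_i|A(i,\tilde y_t)-A(i,y_t)|$. The opponent's sequence is fixed, so $\tilde y_t$ averages $\Lambda^2$ independent draws from $y_t$. Hoeffding's lemma gives $\mathbf E\eta_t\le\sqrt{2\ln(2n)}/\Lambda$.

If $m_t$ is an action $i$, the average loss in block $t$ is
$$-A(i,y_t)\le-\tfrac12\langle A,D_t\rangle+\mathbf 1[i\notin W]\,h_t+\eta_t .$$
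If $m_t$ is a pass, the average loss has expectation at most $\alpha_{d-1}\Phi(y_t)+(d-1)\xi$ over the fresh coins, by induction. In both cases the bound is at most
$$-\tfrac12\langle A,D_t\rangle+g_t+\alpha_d\big(\Phi(y_t)+h_t\big)+\eta_t+(d-1)\xi .$$
Averaging over $t$ and applying (3) and Lemma 2.3 proves (2).

If $T<N^3$ the theorem is trivial. Otherwise take $K=\lfloor\log_NT\rfloor-1\ge\frac13\log_NT$ and run DELEGATE$(K)$ repeatedly. At most a $1/N$ fraction of the rounds is left over. Since $\alpha_K\Phi(\mu)\le9C^2/K^2$, the loss is at most $9C^2/K^2+K\xi+1/N$, as required.

It remains to count bits. We always have $|W|\le\Lambda^5$. The matrix $P$ is skew-symmetric and vanishes where both indices are outside $W$, so its rows in $W$ determine it. Its entries are multiples of $\Lambda^{-2}$ of absolute value at most $N$. A call therefore needs $O(n\Lambda^5\log n)$ bits for $P$, $G$, $W$, the move and the sums $\sum_{t'}\tilde y_{t'}$. It needs $O(n\log T)$ more for the current block's histogram. At most $K$ calls of positive depth are active at once. ∎

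The free tape is only a convenience. One may cut each sampler after $\lceil 6n\ln n\rceil$ points, round each $u$ up to a multiple of $N^{1-d}$, and store the result. This fits in the same memory bound and changes a given call with probability at most $n^{-2}$.

## 3 The ODOMETER Opponent

**Theorem 3.1.** *There is an absolute constant $b_0$ with the following property. Let $T\ge2$, let $b\ge\max\{b_0,\log_2(nT)\}$ be an integer, and let $n\le S\le n^2/b^{20}$. Then*
$$L(n,T,S)\ge\frac1{4\lceil\log_bT\rceil^2}.$$

We hide more than $S$ mixed strategies in the game and link them by random pointers. The opponent walks along the links, and at each moment mixes over a chain of strategies. Copying a member of the chain gains against its predecessor but loses as much against its successor. Copying one that he has just abandoned is no better. Meanwhile he collects a small tax. To recover it, player 1 must anticipate where he goes next. He may have been there many times, but she cannot remember.

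Traversing a tree is the method of the swap-regret lower bounds [6, 18], where the adversary relies on a supply of unused actions. Here the same $n$ actions must last for exponentially many rounds. We store the links by superposition, as in the associative memory of Willshaw *et al.* [20], and argue about them in the style of pointer chasing [15].

Set
$$K=\lceil\log_bT\rceil,\qquad r=b^3,\qquad q=\lfloor n/b^4\rfloor,\qquad Q=Sb^6.$$
The hypotheses give $K\le b$, $n\le2^b$, $q\ge b^{16}$ and $Krq\le n$.

**The tables.** Arrange $Krq$ of the actions into $K$ *levels*, each made of $r$ *slots* of $q$ actions. A *word* of level $k$ is a set containing one action from each slot of that level. A *record* consists of $b$ words and $b$ pointers in $[Q]$, all independent and uniform. Level $k$ has a table $\mathcal T_k$ of $Q$ records, and all records are independent.

Record $f$ of level $k$ describes a *family* of $b$ *nodes* $(k,f,1),\dots,(k,f,b)$. Node $v=(k,f,\ell)$ owns the $\ell$th word, denoted $z_v$, and the $\ell$th pointer. For $k<K$ the pointer names a family of level $k+1$. Finally, choose an independent uniform $f_1\in[Q]$.

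**The game.** Write $u\succ v$ if $u$ is a later member of $v$'s family, or if $u$ belongs to the family to which $v$ points. Write $i\to j$ if $i\in z_u$ and $j\in z_v$ for some $u\succ v$. Let $\psi$ be the indicator of the union of the words of family $(1,f_1)$. Define
$$B(i,j)=\mathbf 1[i\to j]-\mathbf 1[j\to i],\qquad A(i,j)=\frac12\Big(B(i,j)+\frac{\psi(i)-\psi(j)}K\Big).$$
Then $A$ is skew-symmetric with entries in $[-1,1]$.

> **ODOMETER opponent**
>
> On round $t$:
> - Let $(\ell_1,\dots,\ell_K)$ be the $t$th element of $[b]^K$ in lexicographic order.
> - For $k=1,\dots,K$, let $v_k=(k,f_k,\ell_k)$, and let $f_{k+1}$ be the pointer of $v_k$.
> - Let $y_t$ be uniform on $z_{v_1}\cup\dots\cup z_{v_K}$. Draw $j_t$ from $y_t$ with fresh coins.

Fix player 1's tape and a round $t$. Call the families $(k,f_k)$ *current*. Call an action *ahead* if it lies in $z_{v_K}$, or in the word of a node $(k,f_k,\ell)$ with $\ell>\ell_k$.

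**Lemma 3.2.** *The probability that $i_t$ is ahead is at most $2b^{-2}$.*

*Proof.* Let $t_k$ be the first round whose digits begin with $\ell_1,\dots,\ell_{k-1}$. From round $t_k$ through round $t$, the opponent uses just one record of level $k$. Call it $R_k$. In the true experiment, $R_k=\mathcal T_k(f_k)$.

For $0\le k\le K$, define experiment $E_k$ as follows. For each $k'\le k$, the opponent uses a fresh independent record as $R_{k'}$ from round $t_{k'}$ through round $t$. All other lookups use the tables. The *outcome* consists of $i_t$ and the words of $R_1,\dots,R_K$. Thus $E_0$ is the true experiment, and the outcome determines whether $i_t$ is ahead.

To compare $E_{k-1}$ with $E_k$, let $X$ consist of the memory $M_{t_k}$, the words of $R_1,\dots,R_{k-1}$, and the tables $\mathcal T_{k+1},\dots,\mathcal T_K$. It has the same law in both experiments. In both, the outcome is produced from $(X,R_k)$ by the same randomized map, which simulates play from round $t_k$.

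Apart from the memory, $X$ is independent of $\mathcal T_k$. Since the records of $\mathcal T_k$ are independent,
$$\sum_{f\in[Q]}I\big(\mathcal T_k(f);X\big)\le I(\mathcal T_k;X)\le S .$$
In $E_{k-1}$, the index $f_k$ is uniform and independent of $(X,\mathcal T_k)$. For $k=1$ this holds by definition. For $k>1$, it holds because $f_k$ is a pointer in a fresh record and is not read before round $t_k$.

By Pinsker's and Jensen's inequalities, $(X,\mathcal T_k(f_k))$ is within total variation distance $\sqrt{S/Q}=b^{-3}$ of $X$ paired with a fresh record. Summing over $k$, the outcomes of $E_0$ and $E_K$ are within distance $Kb^{-3}\le b^{-2}$.

In $E_K$, the words that define being ahead are not read before $i_t$ is chosen, so they are independent of $i_t$. At most $b$ of them lie on its level, and each contains it with probability $1/q$. The total is at most $b^{-2}+b/q\le2b^{-2}$. ∎

Next we check that the superposed links interfere very little. For a node $v$ and an action $i$, let $\Gamma_v(i)$ be the set of $j$ such that $i\in z_u$ and $j\in z_w$ for some $u\succ w$ with $u,w\ne v$. Put $\theta=1/(16b)$. Call round $t$ *regular* if

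1. within each current family, the $b$ words are pairwise disjoint; and
2. $|z_{v_k}\cap\Gamma_{v_k}(i)|\le\theta r$ for every $k$ and every action $i$.

**Lemma 3.3.** *Round $t$ is regular with probability at least $1-b^{-2}$.*

*Proof.* The pointers and $f_1$ determine the current nodes and are independent of the words. So condition 1 fails with probability at most $Kb^2r/q\le b^{-10}$.

For condition 2 we use the Chernoff bound in this form: a sum of independent indicators with mean at most $x/6$ is at least $x$ with probability at most $2^{-x}$.

There are at most $n^2$ families, and the number of pointers into each has mean at most $b$. The number of words containing a given action of a level has mean $Qb/q\ge b^2$. So, except with probability $n^22^{-b^2/2}+n2^{-b^2}$:

- each node $u$ satisfies $u\succ w$ for at most $b^2/2+b\le b^2$ nodes $w$; and
- each action lies in at most $6Qb/q$ words.

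Fix $k$ and let $v=v_k$. Condition on $f_1$, all pointers, and all words other than $z_v$, and suppose these data satisfy the two bounds above. Each $\Gamma_v(i)$ is now fixed. It occupies at most a fraction
$$\frac{6Qb^3}{q^2}\le\frac{24\,Sb^{17}}{n^2}\le b^{-2}$$
of any slot. The word $z_v$ is still uniform, so $|z_v\cap\Gamma_v(i)|$ is a sum of independent indicators with mean at most $b$. It exceeds $\theta r=b^2/16$ with probability at most $2^{-b^2/16}$.

Take a union bound over $k$ and $i$. Since $n\le2^b$, the total failure probability is at most $b^{-2}$ when $b_0$ is large. ∎

*Proof of Theorem 3.1.* Let $B(i,v)$ be the average of $B(i,j)$ over $j\in z_v$. The mean of $\psi$ under $y_t$ is exactly $1/K$. Hence
$$A(i,y_t)=\frac1{2K}\Big(F(i)-\frac1K\Big),\qquad\text{where}\quad F(i)=\psi(i)+\sum_{k=1}^KB(i,v_k).\tag{4}$$

An action outside all levels has $F(i)=0$. Let $i$ be on level $k$. Arrows from level $k$ lead only to levels $k$ and $k-1$, so at most three terms of $F(i)$ are nonzero. They are $B(i,v_{k-1})$ (or $\psi(i)$ if $k=1$), $B(i,v_k)$, and $B(i,v_{k+1})$ (if $k<K$). The third is nonpositive, so $F(i)\le2$ always.

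Now suppose that the round is regular and $i$ is not ahead. We bound the three terms.

- *The first term is at most $1$, and is at most $\theta$ unless $i$ lies in a word of family $(k,f_k)$.* For $k=1$ this is the definition of $\psi$. For $k>1$, if $i$ lies in no such word, then every $j\in z_{v_{k-1}}$ with $i\to j$ belongs to $\Gamma_{v_{k-1}}(i)$.

- *The second term is at most $\theta$, and is at most $\theta-1$ if $i$ lies in the word of a member of the family that precedes $v_k$.* Suppose $i\to j\in z_{v_k}$ is witnessed by $u\succ w$. Then $u$ and $w$ share a family. We have $w\ne v_k$, since otherwise $i$ is ahead. We have $u\ne v_k$, since otherwise $j\in z_w\cap z_{v_k}$, contrary to condition 1. So $j\in\Gamma_{v_k}(i)$. If $i$ lies in the word of an earlier member, then also $j\to i$ for every $j\in z_{v_k}$.

- *The third term is at most $0$, and equals $-1$ if $i\in z_{v_k}$.* This holds because $v_{k+1}\succ v_k$.

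If $i$ lies in a word of family $(k,f_k)$ and is not ahead, then either that word belongs to an earlier member, or it is $z_{v_k}$ and $k<K$. In both cases the $1$ in the first term is cancelled. So $F(i)\le2\theta$ in every case.

By Lemmas 3.2 and 3.3,
$$\mathbf E\,F(i_t)\le2\theta+6b^{-2}\le\frac1{2b}\le\frac1{2K}.$$
Given the tables, $f_1$ and the past, $j_t$ has law $y_t$. So (4) gives $\mathbf E\,A(i_t,j_t)\le-1/(4K^2)$.

This holds for every round and every tape. The law of $(A,j_1,\dots,j_T)$ does not depend on player 1. Averaging over rounds and tapes, some fixed game and sequence force an expected average loss of at least $1/(4K^2)$. ∎

*Proof of Theorem 1.1.* For the upper bound, apply Theorem 2.1 with $\Lambda=\lfloor n^{\delta/6}\rfloor$. Since $\ln T\le n^{\delta/21}$, the memory is $O(n^{1+13\delta/14})$ and $\log T/\Lambda=O(1/\log^2T)$.

For the lower bound, apply Theorem 3.1 with $b=\lfloor n^{\delta/20}\rfloor$. For large $n$ we have $\lceil\log_bT\rceil\le22\log T/(\delta\log n)$, and $4\cdot22^2<2000$. ∎

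## 4 Extensions

### 4.1 Polynomial Rates

Theorem 3.1 reaches much closer to $n^2$ than Theorem 1.1 does. It shows that COPYCAT's memory is optimal up to logarithmic factors, even among strategies with far weaker guarantees.

**Corollary 4.1.** *Fix $a,\gamma>0$ and let $T=\lceil n^{(a+1)/\gamma}\rceil$. Any strategy guaranteeing expected average loss at most $n^aT^{-\gamma}$ over $T$ rounds uses $\Omega(n^2/\log^{20}n)$ bits.*

*Proof.* The guaranteed loss is at most $1/n$. Take $b=\lceil\log_2(nT)\rceil=O(\log n)$. For large $n$, Theorem 3.1 shows that a strategy with at most $n^2/b^{20}$ bits can be made to lose at least $1/(4b^2)>1/n$. ∎

### 4.2 Win–Lose and General-sum Games

**Corollary 4.2.** *Theorem 1.1 remains true if $A(i,j)\in\{-1,1\}$ is required for all $i\ne j$. It also remains true for general-sum symmetric games with payoffs in $[0,1]$, if loss is replaced by the absolute difference between the players' expected average payoffs.*

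*Proof.* For the first claim, replace each entry above the diagonal of the hard game by an independent sign with the same mean, and extend by skew-symmetry. Keep the opponent's sequence. Player 1 sees no payoffs, so her play and her expected loss are unchanged.

For the second, let $u(i,j)$ be the payoff of $i$ against $j$. For the upper bound, apply Theorem 2.1 to $A(i,j)=u(i,j)-u(j,i)$ and to $-A$. For the lower bound, take $u=(1+A)/2$. ∎

## 5 Learning Equilibrium

Let $\mathrm{opt}$ be the largest total payoff of an action pair in a symmetric game. In the learning equilibrium of [8], the players take turns and each earns about $\mathrm{opt}/2$. The informed player is deterred from deviating by the threat of COPYCAT, which holds him to $\mathrm{opt}/2+\epsilon$ over polynomially many rounds. No forgetful player can make such a threat.

**Corollary 5.1.** *Fix $0<\delta\le1/2$ and $0<\epsilon<\delta^2/2000$, and let $n$ be sufficiently large. Suppose an uninformed player with at most $n^{2-\delta}$ bits holds every strategy of the informed player to expected average payoff at most $\mathrm{opt}/2+\epsilon$ over $T\ge2$ rounds, in every symmetric game with payoffs in $[-1,1]$. Then $T\ge n^{\delta/(45\sqrt\epsilon)}$.*

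*Proof.* Zero-sum games have $\mathrm{opt}=0$, so $L(n,T,\lfloor n^{2-\delta}\rfloor)\le\epsilon$. If $T>\exp(n^{\delta/21})$ we are done. Otherwise, Theorem 3.1 with $b=\lfloor n^{\delta/20}\rfloor$ gives
$$\epsilon\ge\frac{\delta^2}{2000}\min\Big\{1,\frac{\log n}{\log T}\Big\}^2 .$$
By the assumption on $\epsilon$, the minimum is the second term. Rearranging gives the claim. ∎

The uninformed player in that equilibrium only repeats the opponent's last action as long as nobody deviates, which takes $\log n$ bits. The nearly quadratic memory is needed entirely for the punishment.

## References

[1] Ablin, D. and A. Cohen, *Playing Markov Games Without Observing Payoffs*, arXiv:2509.00179 (2025).

[2] Auer, P., N. Cesa-Bianchi, Y. Freund and R. Schapire, *The Nonstochastic Multiarmed Bandit Problem*, SIAM J. Comput. 32 (2002).

[3] Bernstein, A. and N. Shimkin, *Response-Based Approachability with Applications to Generalized No-Regret Problems*, JMLR 16 (2015).

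[4] Blackwell, D., *An Analog of the Minimax Theorem for Vector Payoffs*, Pacific J. Math. 6 (1956).

[5] Blum, A. and M. Dutz, *Winning Without Observing Payoffs: Exploiting Behavioral Biases to Win Nearly Every Round*, arXiv:2404.00150 (2024).

[6] Dagan, Y., C. Daskalakis, M. Fishelson and N. Golowich, *From External to Swap Regret 2.0*, STOC (2024).

[7] Feige, U., T. Koren and M. Tennenholtz, *Chasing Ghosts: Competing with Stateful Policies*, FOCS (2014).

[8] Feldman, M., A. Kalai and M. Tennenholtz, *Playing Games without Observing Payoffs*, ICS (2010), 106–110.

[9] Fishelson, M., N. Golowich, M. Mohri and J. Schneider, *High-Dimensional Calibration from Swap Regret*, arXiv:2505.21460 (2025).

[10] Garg, S. and J. Schneider, *The Space Complexity of Mirror Games*, arXiv:1710.02898 (2017).

[11] Holenstein, T., *Parallel Repetition: Simplifications and the No-Signaling Case*, STOC (2007).

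[12] Kleinberg, J. and É. Tardos, *Approximation Algorithms for Classification Problems with Pairwise Relationships*, J. ACM 49 (2002).

[13] Marsden, A., V. Sharan, A. Sidford and G. Valiant, *Efficient Convex Optimization Requires Superlinear Memory*, COLT (2022).

[14] Menart, M., A. Nikolov and O. Shamir, *Stronger Memory-Query Tradeoffs for Convex Optimization: The Limitations of Subquadratic Memory*, arXiv:2607.24827 (2026).

[15] Nisan, N. and A. Wigderson, *Rounds in Communication Complexity Revisited*, SIAM J. Comput. 22 (1993).

[16] Peng, B., *High Dimensional Online Calibration in Polynomial Time*, preprint (2025).

[17] Peng, B. and A. Rubinstein, *Near Optimal Memory-Regret Tradeoff for Online Learning*, arXiv:2303.01673 (2023).

[18] Peng, B. and A. Rubinstein, *Fast Swap Regret Minimization and Applications to Approximate Correlated Equilibria*, STOC (2024).

[19] Raz, R., *Fast Learning Requires Good Memory: A Time-Space Lower Bound for Parity Learning*, FOCS (2016).

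[20] Willshaw, D., O. Buneman and H. Longuet-Higgins, *Non-Holographic Associative Memory*, Nature 222 (1969).
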